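\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\rline}{\mathbb R}
\newcommand{\Bs}{\mathcal B}
\newcommand{\Es}{\mathcal E}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Is}{\mathcal I}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Os}{\mathcal O}
\newcommand{\Ws}{\mathcal W}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\bbm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}

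\begin{center}
{\Large\bf Sharp worst-case mesh size for LQR based\\[1ex]
$\omega$-stabilization of a heat equation with memory}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}\vspace{2mm}

\parbox{5.5in}{A heat equation with exponential memory and finitely many interior inputs has a limiting decay rate $\omega_0$. Sistla, Akram, Mitra and Natarajan showed that, under a Hautus condition, each rate $\omega<\omega_0$ is achieved by the LQR gain of every sufficiently fine Galerkin model. We determine how fine the model must be as $\omega$ approaches $\omega_0$. Suppose that the Hautus condition holds up to and including $\omega_0$ and that the input shape functions lie in the domain of $(-\Delta)^{s/2}$, with $0\le s<1$. Take Lagrange elements of degree $p$ on quasi-uniform meshes of size $h$, on a box or, if $p=1$, on any convex polytope. Let $\nu=(4+2s)/3$ if $p=1$ and $\nu=(3+s)/2$ if $p\ge2$. For each $\theta>0$ and all small $h$, the design succeeds whenever $\omega_0-\omega\ge\theta h^\nu$. No margin of order $o(h^\nu)$ is enough: with any such margin the design misses the prescribed rate on infinitely many meshes, for Baire-generic shape functions and every choice of coercive weights. When $s=0$ the shape functions can be indicator functions of measurable sets. When $s=1$ the restriction disappears, and one mesh serves for all $\omega<\omega_0$.}
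\end{center}

\noindent
{\bf Keywords}. Finite elements, linear quadratic regulator problem, lower bound, Riccati equation, Ritz projection, spillover

\section{Introduction}\label{sec1}

Consider a bounded domain $\Omega\subset\rline^d$ which is convex or of class $C^2$, and fix $\eta,\kappa>0$. This paper concerns the equation
\begin{align}
&y_t-\eta\Delta y-\int_0^t e^{-\kappa(t-t')}\Delta y(\cdot,t')\dd t'=\sum_{i=1}^m b_i\,u_i(t)
&&\text{in }\Omega\times(0,\infty),\label{eq:pde}\\
&y=0&&\text{on }\partial\Omega\times(0,\infty),\label{eq:bc}
\end{align}
with scalar inputs $u_i$ and shape functions $b_i\in L^2(\Omega)$. The $\omega$-stabilization problem asks for a bounded feedback under which $y$ and its memory variable decay at a rate greater than $\omega$. It can be solved only if $\omega<\omega_0=\kappa+1/\eta$. Sistla, Akram, Mitra and Natarajan \cite{SAMN} solved it for each such $\omega$, under a Hautus condition, using the gain of a linear quadratic regulator (LQR) problem for a Galerkin model of sufficiently high order. Their range of rates is thus the largest possible, but their proof, which uses compactness, does not say what order is sufficient. We find how the required order grows, in the worst case, as $\omega$ approaches $\omega_0$.

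The spectral theory behind the limit $\omega_0$ is due to Akram and Mitra \cite{AM}. The design in \cite{SAMN} has since been extended to an equation with advection in \cite{SN}, and reduced-order output feedback controllers which apply to \eqref{eq:pde}--\eqref{eq:bc} are obtained in \cite{NP}. Like \cite{SAMN}, these works build on the approach of Banks and Kunisch \cite{BK} and require the order to be large without quantifying it. Orders of convergence for the Riccati gains of a fixed parabolic system are available in \cite[Chapter 4]{LT} and \cite{BR}. In our question the system is not fixed. The essential spectrum of the shifted state operator moves towards the imaginary axis while the mesh is refined.

That a controller designed on a truncated model can fail on the full plant is the spillover phenomenon of Balas \cite{Ba}. For recent quantitative treatments of modal truncation, see \cite{GM} and \cite{SF}. In finite dimensions, Soroka and Shaked \cite{SS} observed that a high-gain LQR loop can be destabilized by small changes in the plant. The failure exhibited here is of a related kind. However, the plant and the weights are fixed and known exactly, the change is produced by the finite element projection alone, and modal truncation does not suffer from it. We know of no earlier lower bound on the order needed in \cite{SAMN}.

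To describe the results, put $\eps=\omega_0-\omega$ and assume that the Hautus condition holds up to and including $\omega_0$. Let the $b_i$ belong to the domain of the power $s/2$ of the Dirichlet Laplacian, where $0\le s<1$. Use Lagrange elements of degree $p$ on quasi-uniform meshes of size $h$, and let $\Omega$ be a box or, if $p=1$, any convex polytope. The resolvent equation at the point $-\omega$ has length scale $\sqrt\eps$, which suggests that $h\ll\sqrt\eps$ should be enough. It is not. The correct worst-case condition is
\begin{equation}\label{eq:law}
h=O\big(\eps^{3/(4+2s)}\big)\quad\text{if }p=1,\qquad\qquad
h=O\big(\eps^{2/(3+s)}\big)\quad\text{if }p\ge2.
\end{equation}
Theorem \ref{thm:upper} shows that \eqref{eq:law} is sufficient. The bound given there for $p=1$ in fact holds for every Galerkin scheme allowed in \cite{SAMN}, with $h$ its approximation constant. Our main result, Theorem \ref{thm:main}, shows that \eqref{eq:law} cannot be relaxed by any factor tending to infinity, whichever coercive weights are fixed in the cost. So the exponent improves from linear to quadratic elements and not beyond them. It tends to $1/2$ as $s$ increases to $1$, but at $s=1$ it drops to $0$: for shape functions in $H^1_0(\Omega)$, one mesh serves for every $\omega<\omega_0$.

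Both theorems rest on a bound for the discrete Riccati operator which is uniform in $h$ and $\omega$, combined with Kalman's return difference identity \cite{Ka}. For the upper bound we absorb the discretization error by duality, in the manner of Schatz \cite{Sc}. For the lower bound we add to $b_1$ a small function $(I-\sigma\Delta)w$, where $w$ has zero Ritz projection. The Galerkin model does not depend on $\sigma$. In the true loop, $\sigma$ fixes the position of an approximate transmission zero, and this zero attracts a closed-loop eigenvalue to the right of $-\omega$. The gap between \eqref{eq:law} and the scale $\sqrt\eps$ resembles the pollution effect for the Helmholtz equation \cite{BS}.

Section \ref{sec2} recalls the design and poses the problem. Section \ref{sec3} contains the uniform estimates for the Riccati equation, and Section \ref{sec4} the two theorems. In Section \ref{sec5} we apply them to the two approximation schemes used in \cite{SAMN}, and in Section \ref{sec6} we note what remains open.

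\medskip\noindent
{\bf Notations and definitions}. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Omega)$, and $|\cdot|$ is the Euclidean norm. Let $L=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$. We write $\Hs^s=D(L^{s/2})$ for $s\ge0$, and $\|f\|_s=\|L^{s/2}f\|$ for $s\in\rline$. Thus $\Hs^1=H^1_0(\Omega)$, with inner product $\langle f,g\rangle_1=\langle\nabla f,\nabla g\rangle$. The same norms are used for $m$-tuples $b=(b_1,\dots,b_m)$, and $b\cdot u=\sum_i b_iu_i$. The first unit vector of $\rline^m$ is $e_1$. Spaces are real, and are complexified when eigenvalues are discussed. The letter $C$ denotes positive constants which do not depend on $\omega$ or on the index $n$ of the approximation, and $f\asymp g$ means $f/C\le g\le Cf$.

\section{Problem statement}\label{sec2}

With the memory variable $z(t)=\int_0^te^{-\kappa(t-t')}y(t')\dd t'$, the system \eqref{eq:pde}--\eqref{eq:bc} takes the form $\dot x=Ax+Bu$ on $X=L^2(\Omega)\times\Hs^1$, where
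$$
A\bbm{y\\z}=\bbm{-L(\eta y+z)\\ y-\kappa z},\qquad Bu=\bbm{b\cdot u\\0}
$$
and $D(A)=\{\sbm{y\\z}\in\Hs^1\times\Hs^1 \mid \eta y+z\in\Hs^2\}$. The operator $A$ comes from a bounded coercive form and so generates an analytic semigroup \cite[Theorem 3.4]{SAMN}. We call $K\in\Ls(X,\rline^m)$ \emph{$\omega$-stabilizing} if the semigroup generated by $A+BK$ has growth bound less than $-\omega$. Throughout, $0<\omega<\omega_0$ and $\eps=\omega_0-\omega$.

For $\mu\in\mathbb C$ let
$$ c_\mu=\mu(\mu+\kappa),\qquad \delta_\mu=\eta(\mu+\omega_0). $$
These never vanish together, because $c_{-\omega_0}=\omega_0/\eta$. If $\mu\ne-\omega_0$, then
\begin{equation}\label{eq:res}
(\mu I-A)\bbm{y\\z}=\bbm{g\\0}\quad\iff\quad z\in\Hs^2,\quad y=(\mu+\kappa)z,\quad (c_\mu+\delta_\mu L)z=g .
\end{equation}
For a general right side $\sbm{g\\g'}$, the equation reduces to $(c_\mu+\delta_\mu L)(\eta y+z)=\delta_\mu g+\mu g'$. Hence $\mu I-A$ is Fredholm of index zero, and so is its finite-rank perturbation $\mu I-A-BK$. Since $A+BK$ generates an analytic semigroup, it follows that
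\begin{equation}\label{eq:crit}
K\text{ is $\omega$-stabilizing}\iff A+BK\text{ has no eigenvalue $\mu$ with }\Re\mu\ge-\omega .
\end{equation}

Let $\lambda_*=(2\omega_0-\kappa)/\eta$ and define
\begin{align*}
\Bs=\big\{b\in L^2(\Omega)^m \ \big|\ &\text{no eigenfunction of $L$ with eigenvalue $\le\lambda_*$}\\
&\text{is orthogonal to all of }b_1,\dots,b_m\big\}.
\end{align*}
For $\mu=t-\omega_0$ we have $c_\mu+\delta_\mu\lambda=t^2+\eta(\lambda-\lambda_*)t+\omega_0/\eta$. So the eigenvalues $\lambda\le\lambda_*$ of $L$ are those which produce eigenvalues of $A$ with $\Re\mu\ge-\omega_0$. Unless $\lambda_*$ is itself an eigenvalue of $L$, the condition $b\in\Bs$ says exactly that the Hautus condition of \cite[Theorem 3.5]{SAMN} holds for every $\omega<\omega_0$. The set $\Bs^s=\Bs\cap(\Hs^s)^m$ is open in $(\Hs^s)^m$. It is dense there when no eigenvalue $\lambda\le\lambda_*$ has multiplicity greater than $m$.

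We next recall the design in \cite[Section 4.1]{SAMN}. Let $H_n$ be finite-dimensional subspaces of $\Hs^1$. Let $\pi_n$ and $\rho_n$ be the orthogonal projections onto $H_n$ in $L^2(\Omega)$ and in $\Hs^1$, respectively; the latter is the Ritz projection. Define $L_n$ on $H_n$ by $\langle L_nv,w\rangle=\langle v,w\rangle_1$, so that
\begin{equation}\label{eq:comm}
L_n\rho_n=\pi_nL\quad\text{on }\Hs^2 .
\end{equation}
The orthogonal projection of $X$ onto $V_n=H_n\times H_n$ is $P_n=\diag(\pi_n,\rho_n)$. The Galerkin operator $A_n$ is obtained from $A$ by replacing $L$ with $L_n$, and $B_n=P_nB$.

The weights are self-adjoint coercive operators $Q\in\Ls(X)$ and $R\in\rline^{m\times m}$. We write $|u|_R=|R^{1/2}u|$, and $(Q,R)\in\Ws_M$ if both weights lie between $M^{-1}I$ and $MI$. Consider the cost
\begin{equation}\label{eq:cost}
\int_0^\infty\big(\langle Qx,x\rangle_X+|u|_R^2\big)\dd t,\qquad \dot x=(A_n+\omega I)x+B_nu .
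\end{equation}
Suppose that it can be made finite for each initial state in $V_n$. Then, by \cite[Section 6.2]{CZ}, the equation
\begin{equation}\label{eq:are}
(A_n+\omega I)^*\Pi_n+\Pi_n(A_n+\omega I)-\Pi_nB_nR^{-1}B_n^*\Pi_n+P_nQP_n=0
\end{equation}
has a unique nonnegative solution $\Pi_n\in\Ls(V_n)$, and the minimal cost from the state $x$ is $\|x\|_\Pi^2:=\langle\Pi_nx,x\rangle_X$. In this case we say that the gain $K_n=-R^{-1}B_n^*\Pi_n$ is \emph{defined}. It depends on $\omega$, and every eigenvalue of $A_n+B_nK_n$ has real part less than $-\omega$. By \cite[Theorem 4.5]{SAMN}, if the $H_n$ approximate $\Hs^1$ and the Hautus condition holds, then for each fixed $\omega$ the gain $K_nP_n$ is $\omega$-stabilizing for all large $n$.

\begin{framed}
\begin{problem}\label{prob}
Given $b\in\Bs^s$ and the weights $Q,R$, determine how small $\eps=\omega_0-\omega$ can be, in terms of the accuracy of $H_n$, if $K_nP_n$ is to be $\omega$-stabilizing.
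\end{problem}
\end{framed}

\section{Properties of the approximations and of $\Pi_n$}\label{sec3}

\subsection{The approximating subspaces}

We measure the accuracy of $H_n$ by positive numbers $h_n\to0$, and often write $h$ for $h_n$. Each result below states which of the following conditions it uses.

\begin{framed}
\begin{assumption}
Let $k\in\{1,2\}$. There is a constant $C_0$ such that, for all $n$:
\begin{itemize}
\item[(A$_k$)] $\|(I-\rho_n)w\|_1\le C_0h_n^j\|w\|_{1+j}$ for all $w\in\Hs^{1+j}$ and $j\in\{1,k\}$;
\item[(I)] $\|v\|_1\le C_0h_n^{-1}\|v\|$ for all $v\in H_n$.
\end{itemize}
\end{assumption}
\end{framed}

\begin{remark}\label{rm:fem}
Assumption 4.1 in \cite{SAMN} says that $\rho_n\to I$ strongly on $\Hs^1$. Since $\Hs^2$ is compactly embedded in $\Hs^1$, it implies (A$_1$) with $h_n=\|I-\rho_n\|_{\Ls(\Hs^2,\Hs^1)}$.

By \emph{Lagrange elements of degree $p$} we mean the following. The domain $\Omega$ is a convex polytope. It carries conforming simplicial meshes in which every simplex has diameter at most $h_n$ and contains a ball of radius $\beta h_n$, where $\beta>0$ is fixed. The space $H_n$ consists of the continuous piecewise polynomials of degree at most $p$ which vanish on $\partial\Omega$. Then (A$_1$) and (I) are the usual approximation and inverse estimates \cite[Chapter 4]{BrS}, together with $H^2$ regularity on convex domains \cite[Chapter 3]{Gr}. If $\Omega$ is a box, that is, a product of intervals, then expansion in sines shows that $\Hs^3$ is continuously embedded in $H^3(\Omega)$. So on a box (A$_2$) holds for $p\ge2$.
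\end{remark}

We record some consequences of (A$_k$). Let $E_n=\rho_n-\pi_n=\pi_n(\rho_n-I)$, and for $f\in H_n$ let
$$ [f]_\eps=\|(I+\eps L_n)^{-1/2}f\|\le\min\big\{\|f\|,\ \eps^{-1/2}\|L_n^{-1/2}f\|\big\}. $$
For $w\in\Hs^1$, $j\in\{1,k\}$ and $v\in\Hs^{j-1}$, the Aubin--Nitsche argument gives
$$ |\langle(I-\rho_n)w,v\rangle|=|\langle(I-\rho_n)w,(I-\rho_n)L^{-1}v\rangle_1|\le C_0h^j\|(I-\rho_n)w\|_1\|v\|_{j-1}. $$
Therefore
\begin{align}
\|E_nw\|\le\|(I-\rho_n)w\|&\le C_0h\,\|(I-\rho_n)w\|_1,\label{eq:an1}\\
[E_nw]_\eps&\le C_0h^k\eps^{-(k-1)/2}\|(I-\rho_n)w\|_1.\label{eq:an2}
\end{align}
If $w\in\Hs^2$, the right side of \eqref{eq:an1} is at most $C_0^2h^2\|Lw\|$. If (I) also holds, then $\pi_n=\rho_n-E_n$ satisfies
\begin{equation}\label{eq:stab}
\|\pi_nw\|_1\le C\|w\|_1 .
\end{equation}

Finally, suppose that $x=\sbm{y\\z}$ solves \eqref{eq:res}. Put $\tilde x=\sbm{\rho_ny\\ \rho_nz}$ and $r=E_ny$. Then \eqref{eq:comm} gives
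\begin{equation}\label{eq:cons}
\tilde x=P_nx+\bbm{r\\0},\qquad (\mu I-A_n)\tilde x=\bbm{\pi_ng+\mu r\\0}.
\end{equation}
So the whole discrepancy between the plant and its model is carried by $r$.

\subsection{A bound on $\Pi_n$ which is uniform in $n$ and $\omega$}

The next proposition bounds the optimal cost in a norm adapted to the slow modes.

\begin{framed}
\begin{proposition}\label{pr:cost}
Assume (A$_1$). Let $b^*\in\Bs$ and $M\ge1$. There exist $n_0$, $C$ and a neighborhood of $b^*$ in $L^2(\Omega)^m$ such that, for all $b$ in this neighborhood, $n\ge n_0$, $\omega\in(0,\omega_0)$ and $(Q,R)\in\Ws_M$, the gain $K_n$ is defined and
\begin{equation}\label{eq:pi}
\|x\|_\Pi+|K_nx|\le C\big([y]_\eps+[L_nz]_\eps\big)\qquad\forall\,x=\sbm{y\\z}\in V_n .
\end{equation}
\end{proposition}
\end{framed}

\begin{proof}
The cost \eqref{eq:cost} equals the cost of the unshifted system with the time weight $e^{2\omega t}$, so its infimum is nondecreasing in $\omega$. The norms $[\,\cdot\,]_\eps$ with $1/(2\eta)\le\eps\le\omega_0$ are uniformly equivalent. We may therefore assume that $\eps\le1/(2\eta)$, which means $\omega-\kappa\ge1/(2\eta)$.

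Choose $\Lambda>\lambda_*$ so that $L$ has no eigenvalue in $(\lambda_*,\Lambda]$. Let $S$ and $S_n$ be the orthogonal projections of $L^2(\Omega)$ onto the spans of the eigenfunctions of $L$ and $L_n$, respectively, with eigenvalues at most $\Lambda$. The projection $\diag(S_n,S_n)$ splits $V_n$ into a low part and a high part, which are orthogonal and invariant under $A_n$.

\medskip\noindent
{\bf Step 1.} We estimate the free motion of the high part. Take a normalized eigenfunction of $L_n$ with eigenvalue $\lambda>\Lambda$, and in this step let $y(t),z(t)$ denote the coefficients along it of a solution with $u=0$. Then $y=\dot z-(\omega-\kappa)z$ and $\ddot z+q_1\dot z+q_0z=0$, where
$$ q_1=\eta(\lambda-\lambda_*)+2\eps\asymp\lambda,\qquad q_0=\omega(\omega-\kappa)+\eta\eps\lambda\asymp1+\eps\lambda . $$
Differentiating $\dot z^2+q_0z^2$ and $(\dot z+q_1z)^2+q_0z^2$ gives
$$ \int_0^\infty\dot z^2\dd t=\frac{\dot z(0)^2+q_0z(0)^2}{2q_1},\qquad
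\int_0^\infty z^2\dd t=\frac{(\dot z(0)+q_1z(0))^2+q_0z(0)^2}{2q_0q_1}. $$
Since $1+\eps\lambda\le C\lambda$, we obtain
$$ \int_0^\infty(y^2+\lambda z^2)\dd t\le C\,\frac{y(0)^2+\lambda^2z(0)^2}{1+\eps\lambda}. $$
Summing over the eigenfunctions, every $x=\sbm{y\\z}$ in the high part satisfies
\begin{equation}\label{eq:high}
\big\|e^{t(A_n+\omega I)}x\big\|_{L^2((0,\infty);X)}\le C\big([y]_\eps+[L_nz]_\eps\big).
\end{equation}

\noindent
{\bf Step 2.} We steer the low part to zero. By \eqref{eq:comm} and \eqref{eq:an1}, the self-adjoint operators $L_n^{-1}\pi_n=\rho_nL^{-1}$ converge to $L^{-1}$ in norm. As $\Lambda$ is not an eigenvalue of $L$, we get $S_n\to S$ and $L_nS_n\to LS$ in norm. The low part of $(A_n,B_n)$ is given by the operators
$$ \bbm{-\eta L_nS_n&-L_nS_n\\ S_n&-\kappa S_n}\qquad\text{and}\qquad u\mapsto\bbm{S_n(b\cdot u)\\0}, $$
which we regard as acting in $L^2(\Omega)^2$. As $n\to\infty$ and $b\to b^*$, they converge in norm to the corresponding operators formed from $L$, $S$ and $b^*$.

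The limit pair is controllable on the range of $\diag(S,S)$. Indeed, let $\sbm{\phi\\ \phi'}$ be an eigenvector in this range of the adjoint state operator, with eigenvalue $\mu$. Then $\phi'=(\mu+\eta L)\phi$ and $(c_\mu+\delta_\mu L)\phi=0$. So $\phi$ is an eigenfunction of $L$ with eigenvalue at most $\lambda_*$, and it is not orthogonal to all the $b_i^*$.

The controllability Gramians on $[0,1]$ also converge in norm. They are therefore uniformly coercive on the range of $\diag(S_n,S_n)$, for $n$ large and $b$ near $b^*$. On this range $L_n$ and its inverse are uniformly bounded, so all the norms involved are uniformly equivalent. Thus for each initial state $x=\sbm{y\\z}\in V_n$ there is an input supported in $[0,1]$, with
$$ \|u\|_{L^2(0,1)}\le C\big([y]_\eps+[L_nz]_\eps\big), $$
which brings the low part to zero at time $1$. After multiplication by $e^{\omega t}$ it does the same for the shifted system in \eqref{eq:cost}.

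\medskip\noindent
{\bf Step 3.} Apply this input. By \eqref{eq:high}, Duhamel's formula and Minkowski's inequality, the norm of the high part of the trajectory in $L^2((0,\infty);X)$ is at most
$$ C\Big([y]_\eps+[L_nz]_\eps+\int_0^1\|b\cdot u(t)\|\dd t\Big). $$
The low part is bounded by $C([y]_\eps+[L_nz]_\eps)$ on $[0,1]$ and vanishes afterwards. Hence the cost is finite, $K_n$ is defined, and $\|x\|_\Pi$ obeys \eqref{eq:pi}. In particular $\|B_nv\|_\Pi\le C|v|$ for $v\in\rline^m$. The bound for $K_n$ now follows from $|v^\top RK_nx|=|\langle\Pi_nx,B_nv\rangle_X|\le\|x\|_\Pi\|B_nv\|_\Pi$.
\end{proof}

Since $[L_nz]_\eps\le\eps^{-1/2}\|z\|_1$, the estimate \eqref{eq:pi} implies that for $x\in V_n$,
\begin{equation}\label{eq:pi2}
\|x\|_\Pi\le C\eps^{-1/2}\|x\|_X,\qquad\text{and}\qquad \|x\|_\Pi\le Ch^{-1}\|x\|_X\ \text{ if (I) holds}.
\end{equation}
Together with \eqref{eq:comm}, it also implies that
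\begin{equation}\label{eq:pi3}
\big|K_nP_n\sbm{y\\z}\big|\le C\big(\|y\|+\|Lz\|\big)\qquad\forall\,y\in L^2(\Omega),\ z\in\Hs^2 .
\end{equation}

We will use the Riccati equation through a form of Kalman's identity \cite{Ka} with a source term. Let $x\in V_n$, $u\in\mathbb C^m$ and $f\in H_n$ satisfy $(\mu I-A_n)x=B_nu+\sbm{f\\0}$. Evaluate the quadratic form of \eqref{eq:are} at $x$, substitute for $A_nx$, and use $B_n^*\Pi_n=-RK_n$. This gives
\begin{equation}\label{eq:kalman}
2(\Re\mu+\omega)\|x\|_\Pi^2+\langle Qx,x\rangle_X+|u|_R^2
=|u-K_nx|_R^2+2\Re\big\langle\Pi_nx,\sbm{f\\0}\big\rangle_X .
\end{equation}

\section{Mesh size for the LQR controller design}\label{sec4}

For $k\in\{1,2\}$ and $0\le s<1$ define
\begin{equation}\label{eq:nu}
\nu=\frac{2(k+1+s)}{k+2}<2 .
\end{equation}
In Section \ref{sec4.1} we show that a margin $\eps$ of order $h^\nu$ is sufficient, and in Section \ref{sec4.2} that no smaller order is.

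\subsection{A sufficient condition}\label{sec4.1}

\begin{framed}
\begin{theorem}\label{thm:upper}
Fix $b\in\Bs$ and the weights $Q,R$.
\begin{itemize}
\item[(i)] Assume (A$_k$) and $b\in\Bs^s$, where $k\in\{1,2\}$ and $0\le s<1$. For every $\theta>0$ there is an $n_0$ such that $K_nP_n$ is $\omega$-stabilizing whenever $n\ge n_0$ and $0<\omega\le\omega_0-\theta h_n^\nu$.
\item[(ii)] Assume (A$_1$). Suppose either that (I) holds and $b\in\Bs^1$, or that each $H_n$ is spanned by eigenfunctions of $L$. Then there is an $n_0$ such that $K_nP_n$ is $\omega$-stabilizing whenever $n\ge n_0$ and $0<\omega<\omega_0$.
\end{itemize}
\end{theorem}
\end{framed}

\begin{proof}
By Proposition \ref{pr:cost}, $K_n$ is defined for all $\omega$ once $n$ is large. Suppose that (i) or (ii) fails. By \eqref{eq:crit}, along a sequence $n\to\infty$ there are rates $\omega$ in the stated range, numbers $\mu$ with $\Re\mu\ge-\omega$, and vectors $x=\sbm{y\\z}\ne0$ such that $(A+BK_nP_n)x=\mu x$. We omit the index $n$ from these objects. With $u=K_nP_nx$, \eqref{eq:res} gives
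\begin{equation}\label{eq:eig}
y=(\mu+\kappa)z,\qquad (c_\mu+\delta_\mu L)z=b\cdot u,\qquad z\neq0 .
\end{equation}

\noindent
{\bf Step 1.} The sequence $\mu$ is bounded. Otherwise we may assume that $|\mu|\to\infty$. Since $c_\mu/\delta_\mu=\mu/\eta+O(1)$ and $\Re\mu\ge-\omega_0$, we have $|c_\mu+\delta_\mu\lambda|\ge|\mu|(|\mu|+\lambda)/C$ for all $\lambda\ge0$ and large $n$. Then \eqref{eq:eig} gives $\|y\|+\|Lz\|\le C|u|/|\mu|$. By \eqref{eq:pi3} this forces $z=0$ for large $n$, a contradiction.

We may thus assume that $\mu$ converges. Define $\tilde x$ and $r=(\mu+\kappa)E_nz$ as in \eqref{eq:cons}, and put $N=\|\tilde x\|_X+|u|$. Note that $u-K_n\tilde x=-K_n\sbm{r\\0}$. Apply \eqref{eq:kalman} to $\tilde x$ with $f=\mu r$, discard the nonnegative first term, and use \eqref{eq:pi}. The result is
\begin{equation}\label{eq:key}
N^2\le C\big([r]_\eps^2+\|\tilde x\|_\Pi\,[r]_\eps\big).
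\end{equation}

\noindent
{\bf Step 2.} The limit of $\mu$ is $-\omega_0$. Otherwise $\delta_\mu$ stays away from zero, and \eqref{eq:eig} and \eqref{eq:an1} give
$$ \|Lz\|\le C(|u|+\|z\|)\le C(N+h^2\|Lz\|). $$
So $0<\|Lz\|\le CN$ for large $n$. It follows from \eqref{eq:pi} and \eqref{eq:comm} that $\|\tilde x\|_\Pi\le CN$, and from \eqref{eq:an1} that $[r]_\eps\le Ch^2N$. Now \eqref{eq:key} reads $N^2\le Ch^2N^2$, which is impossible for large $n$.

\medskip\noindent
{\bf Step 3.} We now have $c_\mu\to\omega_0/\eta>0$ and $\Re\delta_\mu\ge\eta\eps$. So for large $n$,
\begin{equation}\label{eq:symbol}
|c_\mu+\delta_\mu\lambda|\asymp1+|\delta_\mu|\lambda\ge1+\eta\eps\lambda\qquad\forall\,\lambda\ge0 .
\end{equation}
In particular $u\ne0$, and so $N>0$. Let $\Es=\|(I-\rho_n)z\|_1$.

In case (i), the estimates \eqref{eq:key}, \eqref{eq:pi2} and \eqref{eq:an2} give
\begin{equation}\label{eq:NE}
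N\le C\eps^{-1/2}[r]_\eps\le C\big(h/\sqrt\eps\big)^k\,\Es .
\end{equation}
Write $z=z'+z''$ and $b=b'+b''$, where a single prime denotes the part corresponding to the eigenvalues $\lambda\le(2C_0h)^{-2}$ of $L$. Then
\begin{equation}\label{eq:split}
\Es\le C_0h\|z'\|_2+\|z''\|_1\le\tfrac12\|z\|_1+\|z''\|_1,\qquad \|z\|_1\le N+\Es,
\end{equation}
so $\Es\le N+2\|z''\|_1$. By \eqref{eq:eig} and \eqref{eq:symbol},
$$ \|z''\|_1\le C\eps^{-1}\|b''\|_{-1}|u|\le C\eps^{-1}h^{1+s}\|b''\|_s\,N . $$
Inserting these bounds in \eqref{eq:NE} and dividing by $N$, we get
$$ 1\le C\Big(\big(h/\sqrt\eps\big)^k+h^{k+1+s}\eps^{-(k+2)/2}\,\|b''\|_s\Big). $$
Since $\eps\ge\theta h^\nu$ and $\nu<2$, the first term tends to zero. The second is at most $\theta^{-(k+2)/2}\|b''\|_s$, which also tends to zero. This contradiction proves (i).

In case (ii), suppose first that (I) holds and $b\in\Bs^1$. The second bound in \eqref{eq:pi2}, together with \eqref{eq:key} and \eqref{eq:an1}, gives $N\le Ch^{-1}\|r\|\le C\Es$. This time split $z$ and $b$ at a level independent of $n$. By \eqref{eq:symbol}, $\Es\le C(h\|b'\|_2+\|b''\|_1)N$. Taking first the level and then $n$ large gives a contradiction. If instead $H_n$ is spanned by eigenfunctions, then $\rho_n=\pi_n$ and $r=0$, so \eqref{eq:key} contradicts $N>0$.
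\end{proof}

\subsection{Optimality of the exponent $\nu$}\label{sec4.2}

In this subsection we use Lagrange elements of degree $p\ge1$, as in Remark \ref{rm:fem}. Thus (A$_1$) and (I) hold; we do not need (A$_2$). We fix $0\le s<1$, put $k=\min\{p,2\}$, and take positive numbers $\tau=\tau_n$ such that
\begin{equation}\label{eq:tau}
\tau/h^\nu\to0,\qquad h^2/\tau\to0 .
\end{equation}
We also fix an open ball $\Os$ whose closure lies in $\Omega$. The first step is to find functions which have zero Ritz projection but produce a large response in the Galerkin model.

\begin{framed}
\begin{proposition}\label{pr:bump}
For all large $n$ there is a $\zeta\in C_c^\infty(\Os)$, whose derivatives of order $j$ are bounded by $Ch^{-j}$ for $0\le j\le3$, such that
\begin{equation}\label{eq:bump}
\rho_n\zeta=0,\qquad \|(I+\tau L_n)^{-1}\pi_n\zeta\|_1\ge C^{-1}h^{k-1}\tau^{-k/2}.
\end{equation}
\end{proposition}
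\end{framed}

\begin{proof}
In each simplex $T$ choose a ball of radius $\beta h$, with center $\xi_T$. For a function $q$ on $\rline^d$ write $q_T(\xi)=q((\xi-\xi_T)/(\beta h))$. Fix a smooth nonzero $\psi\ge0$ with compact support in the open unit ball.

We will take $\zeta$ to be a sum of functions compactly supported in the interiors of simplices. Then $\langle\zeta,v'\rangle_1=-\sum_T\int_T\zeta\,\Delta v'$ for $v'\in H_n$. So $\rho_n\zeta=0$ if $p=1$, and also if $p\ge2$ and $\zeta$ is orthogonal on each $T$ to the polynomials of degree at most $p-2$. To estimate $v=(I+\tau L_n)^{-1}\pi_n\zeta$ from below, we test it against $\phi\in\Hs^1$ and use \eqref{eq:stab}:
\begin{equation}\label{eq:test}
\langle\zeta,\pi_n\phi\rangle=\langle v,\phi\rangle+\tau\langle v,\pi_n\phi\rangle_1\le C\|v\|_1\big(\|\phi\|_{-1}+\tau\|\phi\|_1\big).
\end{equation}

Let $p=1$. Fix a nonzero $\chi\in C_c^\infty(\Os)$ and put
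$$ \phi(\xi)=\chi(\xi)\sin(\xi_1/\sqrt\tau),\qquad \zeta=\phi\sum_T\psi_T . $$
The bounds on the derivatives hold because $h\le\sqrt\tau$. We have $\|\phi\|^2\to\|\chi\|^2/2$ and $|\nabla\phi|\le C\tau^{-1/2}$, and integration by parts in $\xi_1$ gives $\|\phi\|_{-1}\le C\sqrt\tau$. The mean of $\psi_T$ over $T$ is at least $1/C$, and the oscillation of $\phi^2$ on $T$ is at most $Ch/\sqrt\tau$, which tends to zero. Hence $\langle\zeta,\phi\rangle\ge1/C$ for large $n$. By \eqref{eq:an1}, $\|\phi-\pi_n\phi\|\le\|\phi-\rho_n\phi\|\le Ch/\sqrt\tau$, so also $\langle\zeta,\pi_n\phi\rangle\ge1/C$. Now \eqref{eq:test} gives $\|v\|_1\ge\tau^{-1/2}/C$.

Let $p\ge2$. Choose a maximal family $\mathcal F$ of pairwise disjoint closed simplices contained in $\Os$. It has at least $h^{-d}/C$ members. Put
$$ \zeta=\sum_{T\in\mathcal F}(\partial_1^p\psi)_T=\beta h\,\partial_1\sum_{T\in\mathcal F}(\partial_1^{p-1}\psi)_T . $$
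Each term is orthogonal to the polynomials of degree less than $p$. The derivatives obey the required bounds, and $\|\zeta\|_{-1}\le Ch$. Let $q(\xi)=\xi_1^p$. Let $v_0\in H_n$ agree with $q_T$ at the Lagrange nodes of each $T\in\mathcal F$ and vanish at all other nodes. Then $|v_0|\le C$, $v_0=q_T$ on each $T\in\mathcal F$, and
$$ |\langle\zeta,v_0\rangle|=(\#\mathcal F)\,(\beta h)^d\,p!\int\psi\ \ge\ 1/C . $$
Hence $\|\pi_n\zeta\|\ge1/C$. Taking $\phi=\zeta$ in \eqref{eq:test} gives $1\le C\|v\|_1(h+\tau/h)\le C\|v\|_1\tau/h$.
\end{proof}

We use $\zeta$ to build a perturbation $g_n$ of the shape function $b_1$. Let $\sigma$ be the value of $\delta_\mu/c_\mu$ at $\mu=-\omega_0+2\tau$, so that $\sigma\asymp\tau$. Define
\begin{equation}\label{eq:gn}
\Gamma=(h^\nu/\tau)^{(k+2)/4},\qquad a=\Gamma h^{1-k}\tau^{k/2},\qquad w=a\zeta,\qquad g_n=(I+\sigma L)w .
\end{equation}
By \eqref{eq:tau} and \eqref{eq:nu}, we have $\Gamma\to\infty$ and $a\tau h^{-2}=h^s/\Gamma$. In particular $a\to0$. The bounds on $\zeta$ give $|g_n|\le Ch^s/\Gamma$ and $|\nabla g_n|\le Ch^{s-1}/\Gamma$. Since $\|g_n\|_s\le\|g_n\|^{1-s}\|g_n\|_1^s$, we conclude that
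\begin{equation}\label{eq:small}
\|g_n\|_{L^\infty(\Omega)}+\|g_n\|_s\le C/\Gamma\to0 .
\end{equation}

Let $\mu_1=-\omega_0+\tau$ and $\mu_2=-\omega_0+4\tau$. For large $n$ and $\mu\in[\mu_1,\mu_2]$, the numbers $c_\mu\asymp1$ and $\delta_\mu\asymp\tau$ are positive. So $\mu I-A$ and $\mu I-A_n$ are invertible, and we can form the real $m\times m$ matrices
$$ F(\mu)=I-K_nP_n(\mu I-A)^{-1}B,\qquad F_n(\mu)=I-K_n(\mu I-A_n)^{-1}B_n . $$
They are the return differences of the true loop and of the model loop. If $F(\mu)u=0$ with $u\neq0$, then $(\mu I-A)^{-1}Bu$ is an eigenvector of $A+BK_nP_n$ with eigenvalue $\mu$.

\begin{framed}
\begin{proposition}\label{pr:sign}
Let $b^*\in\Bs^2$ and $M\ge1$. The following holds for all large $n$. If
$$ \|b-b^*-g_ne_1\|\le\tau_n,\qquad (Q,R)\in\Ws_M,\qquad \omega_0-\tau_n\le\omega<\omega_0, $$
then $K_n$ is defined and
\begin{equation}\label{eq:sign}
\det F(\mu_1)\,\det F(\mu_2)<0 .
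\end{equation}
\end{proposition}
\end{framed}

\begin{proof}
By \eqref{eq:small}, Proposition \ref{pr:cost} applies for large $n$. All constants and all terms $O(\cdot)$ and $o(\cdot)$ below are uniform in $b,Q,R,\omega$ as in the statement and in $\mu\in[\mu_1,\mu_2]$. Note that $0\le\mu+\omega\le4\tau$. For $g\in L^2(\Omega)$ put
$$ \Phi g=K_nP_n(\mu I-A)^{-1}\sbm{g\\0},\qquad \Phi_ng=K_n(\mu I-A_n)^{-1}\sbm{\pi_ng\\0}. $$
Then $Fu=u-\Phi(b\cdot u)$ and $F_nu=u-\Phi_n(b\cdot u)$.

\medskip\noindent
{\bf Step 1.} We compare $\Phi$ with $\Phi_n$. Let $r\in H_n$ and $x=(\mu I-A_n)^{-1}\sbm{r\\0}$. The second component of $x$ is $(c_\mu+\delta_\mu L_n)^{-1}r$, and the first is $\mu+\kappa$ times the second. So $\|x\|_X\le C\tau^{-1/2}\|r\|$ and, by \eqref{eq:pi}, $\|x\|_\Pi\le C\tau^{-1}\|r\|$. The identity \eqref{eq:kalman} with $u=0$ gives
$$ |\Phi_nr|^2\le C\big(\tau\|x\|_\Pi^2+\|x\|_X^2+\|x\|_\Pi\|r\|\big)\le C\tau^{-1}\|r\|^2 . $$
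Now let $\sbm{y\\z}$ solve \eqref{eq:res} and take $r=E_ny$. By \eqref{eq:cons}, $\Phi g=\Phi_ng+\mu\Phi_nr-K_n\sbm{r\\0}$. By \eqref{eq:an1}, $\|r\|\le Ch^2\|Lz\|$. Using also \eqref{eq:pi} and \eqref{eq:pi3}, we get
\begin{equation}\label{eq:phi}
|\Phi g|\le C\|L(I+\tau L)^{-1}g\|,\qquad |\Phi g-\Phi_ng|\le Ch^2\tau^{-1/2}\|L(I+\tau L)^{-1}g\| .
\end{equation}

Write $b=f+g_ne_1$. Then $\|L(I+\tau L)^{-1}f_i\|\le\|Lb_i^*\|+\tau^{-1}\|f_i-b_i^*\|\le C$, and $\|L(I+\tau L)^{-1}w\|\le Ca/\tau$. So \eqref{eq:phi}, \eqref{eq:gn} and \eqref{eq:tau} give
\begin{gather}
\Phi_nf_i=O(1),\qquad \Phi f_i-\Phi_nf_i=o(1),\label{eq:f}\\
|\Phi w-\Phi_nw|\le Cah^2\tau^{-3/2}=C\,\Gamma\big(h/\sqrt\tau\big)^{3-k}=o(\Gamma).\label{eq:w}
\end{gather}

\noindent
{\bf Step 2.} We show that the two loops respond differently to $g_n$. Since $\rho_nw=0$, \eqref{eq:comm} gives $\pi_nLw=0$. Hence
\begin{equation}\label{eq:model}
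\pi_ng_n=\pi_nw,\qquad \Phi_ng_n=\Phi_nw .
\end{equation}
For the true loop, let $\gamma_\mu=\sigma c_\mu/\delta_\mu$, which is bounded, and write
$$ g_n=\frac{\sigma}{\delta_\mu}(c_\mu+\delta_\mu L)w+(1-\gamma_\mu)w . $$
By \eqref{eq:res}, the relation $\rho_nw=0$ and \eqref{eq:pi},
$$ \Phi(c_\mu+\delta_\mu L)w=K_nP_n\bbm{(\mu+\kappa)w\\ w}=K_n\bbm{(\mu+\kappa)\pi_nw\\0}=O(a). $$
With \eqref{eq:w}, this yields
\begin{equation}\label{eq:true}
\Phi g_n=(1-\gamma_\mu)\Phi_nw+o(\Gamma).
\end{equation}
By \eqref{eq:f} and \eqref{eq:model}, we also have $\Phi_nw=-F_ne_1+O(1)$. Let $D=\diag(\Gamma,1,\dots,1)$, so that $|Du|\asymp|u|+\Gamma|u_1|$. Then \eqref{eq:f}, \eqref{eq:model} and \eqref{eq:true} give
\begin{equation}\label{eq:FFn}
Fu=F_nu+\gamma_\mu u_1\Phi_nw+o(|Du|)=F_n(u-\gamma_\mu u_1e_1)+o(|Du|)\qquad\forall\,u\in\rline^m .
\end{equation}

\noindent
{\bf Step 3.} We show that optimality forces $F_n$ to be large in the first channel. Let $x=(\mu I-A_n)^{-1}B_nu$. The identity \eqref{eq:kalman} with no source term gives $|u|+\|x\|_X\le C|F_nu|$. By \eqref{eq:model}, the second component of $x$ is $(c_\mu+\delta_\mu L_n)^{-1}\pi_n(f\cdot u+u_1w)$. From \eqref{eq:stab} we get
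$$ \|(c_\mu+\delta_\mu L_n)^{-1}\pi_nf_i\|_1\le C\big(\|b_i^*\|_1+\tau^{-1/2}\|f_i-b_i^*\|\big)\le C, $$
while \eqref{eq:bump} and \eqref{eq:gn} give $\|(c_\mu+\delta_\mu L_n)^{-1}\pi_nw\|_1\ge\Gamma/C$. Therefore $\Gamma|u_1|\le C(\|x\|_X+|u|)$, and so $|Du|\le C|F_nu|$. In other words, $F_n(\mu)$ is invertible and $DF_n(\mu)^{-1}$ is uniformly bounded.

Multiplying \eqref{eq:FFn} by $DF_n^{-1}$, we obtain
$$ DF_n^{-1}FD^{-1}=\diag(1-\gamma_\mu,1,\dots,1)+o(1),\qquad
\frac{\det F(\mu)}{\det F_n(\mu)}=1-\gamma_\mu+o(1). $$
The function $\det F_n$ is continuous and does not vanish on $[\mu_1,\mu_2]$, so its sign is constant there. Since $\gamma_{\mu_1}\to2$ and $\gamma_{\mu_2}\to1/2$, \eqref{eq:sign} follows.
\end{proof}

The perturbation in Proposition \ref{pr:sign} depends on the mesh. Baire's theorem converts it into fixed shape functions for which the design fails on infinitely many meshes. Let $\Is$ be the set of $m$-tuples of indicator functions of measurable subsets of $\Omega$. It is closed in $L^2(\Omega)^m$. To treat $\Is$ we use Lyapunov's convexity theorem in the following form \cite{Li}: given finitely many $\phi_l\in L^1(\Omega)$ and a measurable $q:\Omega\to[0,1]$, there is a measurable set $E\subset\Omega$ such that $\int_E\phi_l=\int_\Omega q\phi_l$ for every $l$.

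\begin{framed}
\begin{theorem}\label{thm:main}
Use Lagrange elements of degree $p\ge1$ on a convex polytope, as in Remark \ref{rm:fem}, and suppose that $\Bs$ is nonempty. Let $0\le s<1$, $k=\min\{p,2\}$ and $\nu$ be as in \eqref{eq:nu}. Let $\tau_n>0$ be any sequence with $\tau_n=o(h_n^\nu)$. Then every $b$ in a dense $G_\delta$ subset of $\Bs^s$, in the topology of $(\Hs^s)^m$, has the following property.
\begin{quote}
For every choice of the coercive weights $Q,R$ there are infinitely many $n$ such that, for all $\omega\in[\omega_0-\tau_n,\omega_0)$, the gain $K_n$ is defined and $A+BK_nP_n$ has a real eigenvalue greater than $-\omega_0+\tau_n$. In particular, $K_nP_n$ is not $\omega$-stabilizing.
\end{quote}
If $s=0$, the same property holds on a dense $G_\delta$ subset of the nonempty set $\Bs\cap\Is$, in the topology of $L^2(\Omega)^m$.
\end{theorem}
\end{framed}

\begin{proof}
Increasing $\tau_n$ strengthens the conclusion. So we may replace $\tau_n$ by $\max\{\tau_n,h_n^{1+\nu/2}\}$ and assume \eqref{eq:tau}. We discard finitely many $n$ so that $\tau_n<\omega_0$ and $c_\mu>0$ on $[\mu_1,\mu_2]$.

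For each positive integer $M$, consider the set of $b\in L^2(\Omega)^m$ for which there is an $n\ge M$ such that $K_n$ is defined and \eqref{eq:sign} holds for all $(Q,R)\in\Ws_M$ and all $\omega\in[\omega_0-\tau_n,\omega_0)$. Let $\mathcal U_M$ be its interior in $L^2(\Omega)^m$. When \eqref{eq:sign} holds, $\det F$ has a zero in $(\mu_1,\mu_2)$, and this zero is an eigenvalue of $A+BK_nP_n$. Each pair of weights belongs to $\Ws_M$ for all large $M$. So every $b\in\bigcap_M\mathcal U_M$ has the stated property.

The sets $\Bs^s$ and $\Bs\cap\Is$ are open subsets of complete metric spaces, and $\mathcal U_M$ meets each of them in a relatively open set. By Baire's theorem it is enough to show that these intersections are dense.

Let $b^*\in\Bs^2$. By Proposition \ref{pr:sign}, $b^*+g_ne_1\in\mathcal U_M$ for all large $n$. By \eqref{eq:small}, these tuples converge to $b^*$ in $(\Hs^s)^m$. Since $\Bs^2$ is dense in $\Bs^s$, the first claim follows.

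Now let $s=0$ and $b^0\in\Bs\cap\Is$. Choose $b^*\in\Bs\cap C_c^\infty(\Omega)^m$ close to $b^0$ in $L^2(\Omega)^m$, with $0\le b_i^*\le1$ on $\Omega$ and $0<b_1^*<1$ on $\overline\Os$. Since $g_n$ is supported in $\Os$, \eqref{eq:small} shows that for large $n$ the components of $\bar b=b^*+g_ne_1$ take values in $[0,1]$. Fix such an $n\ge M$, large enough for Proposition \ref{pr:sign}. The quantities
$$ \pi_nb_i,\qquad P_n(\mu_1I-A)^{-1}\sbm{b_i\\0},\qquad P_n(\mu_2I-A)^{-1}\sbm{b_i\\0},\qquad \langle b_i,1-2b_i^0\rangle $$
are given by finitely many bounded linear functionals of $b_i\in L^2(\Omega)$. By Lyapunov's theorem there is a $\hat b\in\Is$ for which they take the same values as for $\bar b$.

The operators $K_n$, $F(\mu_1)$ and $F(\mu_2)$ depend on $b$ only through the first three quantities. So they are the same for $\hat b+b'$ as for $\bar b+b'$, for every $b'\in L^2(\Omega)^m$. Proposition \ref{pr:sign} therefore gives $\hat b\in\mathcal U_M$. From the fourth quantity we get
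$$ \|\hat b_i-b_i^0\|^2=\int_\Omega\big(\hat b_i(1-2b_i^0)+b_i^0\big)=\int_\Omega\big(\bar b_i(1-2b_i^0)+b_i^0\big)=\|\bar b_i-b_i^0\|_{L^1(\Omega)} . $$
The right side can be made arbitrarily small, and then $\hat b\in\Bs$. This proves density.

It remains to see that $\Bs\cap\Is$ is nonempty. Take $b\in\Bs$ with bounded components. Membership in $\Bs$ amounts to finitely many rank conditions. So the tuple with components $\frac12+tb_i$ lies in $\Bs$ for all but finitely many $t$, and for small $t$ its values lie in $[0,1]$. Lyapunov's theorem gives a tuple in $\Is$ having the same inner products with the eigenfunctions whose eigenvalues are at most $\lambda_*$.
\end{proof}

\begin{remark}
By Remark \ref{rm:fem}, Theorems \ref{thm:upper}(i) and \ref{thm:main} apply with the same $\nu$ on every convex polytope if $p=1$, and on every box if $p\ge2$. In these cases they settle Problem \ref{prob} in the worst case over $\Bs^s$, with no logarithmic gap.
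\end{remark}

\begin{remark}
What is lost in Theorem \ref{thm:main} is the prescribed rate, and not stability. Indeed, Steps 1 and 2 in the proof of Theorem \ref{thm:upper} use no restriction on $\omega$, and they show that any eigenvalues with $\Re\mu\ge-\omega$ tend to $-\omega_0$ as $n\to\infty$. The failure cannot be detected on the design mesh, since all eigenvalues of $A_n+B_nK_n$ lie to the left of $-\omega$.
\end{remark}

\section{Examples}\label{sec5}

We apply the theorems to the two approximation schemes in \cite[Section 5]{SAMN}. The computations there use rates far below $\omega_0$ and are not affected by our lower bound.

\subsection{Example 1: hat functions on an interval}

Let $\Omega=(0,1)$ and $m=1$, and let $H_n$ be spanned by the hat functions of the uniform mesh with $h_n=1/n$. For $b\in\Bs$ and fixed weights, let $n(\omega)$ be the least integer such that $K_nP_n$ is defined and $\omega$-stabilizing for all $n\ge n(\omega)$. Let $0\le s<1$. Theorem \ref{thm:upper}(i) gives $n(\omega)=o(\eps^{-3/(4+2s)})$ for every $b\in\Bs^s$. Theorem \ref{thm:main} with $\tau_n=n^{-\nu}/\log n$ gives $n(\omega_0-\tau_n)>n$ infinitely often, for generic $b$. Hence
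$$ \limsup_{\omega\uparrow\omega_0}\frac{\log n(\omega)}{\log(1/\eps)}=\frac{3}{4+2s} $$
for all $b$ in a dense $G_\delta$ subset of $\Hs^s$ and all weights. The value is $3/4$ for generic $b\in L^2(0,1)$ and for generic $b\in\Bs\cap\Is$. For $b\in\Bs^1$, the function $n(\omega)$ is bounded.

Particular rough shape functions can do better than the worst case. Suppose that $b\in\Bs$ is a multiple of the indicator function of an interval. If $\hat b(j)$ are its sine coefficients, then the sequence $j^2\hat b(j)^2$ is bounded and has a positive Ces\`aro limit. In Step 3 of the proof of Theorem \ref{thm:upper}, \eqref{eq:symbol} then gives
$$ \|z''\|_1^2\le C|\delta_\mu|^{-2}h^3|u|^2,\qquad \|z\|_1^2\ge C^{-1}|\delta_\mu|^{-1/2}|u|^2 . $$
If $\eps\ge C_1h^2$ with $C_1$ large, it follows that $\|z''\|_1\le\frac14\|z\|_1$. Then \eqref{eq:split} gives $\Es\le3N$, which contradicts \eqref{eq:NE} once $C_1$ is large enough. So $n(\omega)=O(\eps^{-1/2})$ for such $b$.

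\subsection{Example 2: eigenfunctions and finite elements on a square}

Let $\Omega=(0,1)^2$, and let $m$ be large enough for $\Bs$ to be nonempty. The table shows the worst-case order of the mesh size $h$ that is needed as $\eps\to0$. The entry $1$ means that a fixed approximation serves for all $\omega<\omega_0$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Space $H_n$ & $b\in\Bs$ & $b\in\Bs^s$, $0<s<1$ & $b\in\Bs^1$\\ \hline
Linear elements & $\eps^{3/4}$ & $\eps^{3/(4+2s)}$ & $1$\\ \hline
Elements of any degree $p\ge2$ & $\eps^{2/3}$ & $\eps^{2/(3+s)}$ & $1$\\ \hline
Eigenfunctions of $L$ & $1$ & $1$ & $1$\\ \hline
\end{tabular}
\end{center}

For square integrable shape functions, the size of the Riccati equation in the worst case thus grows like $\eps^{-3/2}$ with linear elements and like $\eps^{-4/3}$ with elements of any fixed higher degree. It stays bounded with the eigenfunction basis used in the second example of \cite{SAMN}. The obstruction is therefore caused by the discretization, and not by the plant or the LQR criterion alone.

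\section{Conclusion}\label{sec6}

For quasi-uniform Lagrange elements, the order required in the design of \cite{SAMN} is independent of $\omega<\omega_0$ when $b\in\Bs^1$, and this fails for generic $b\in\Bs^s$ for each $s<1$. On boxes, and on convex polytopes when $p=1$, the smallest margin $\omega_0-\omega$ that is safe for all $b\in\Bs^s$ has order exactly $h^\nu$.

Two questions are left open. On a convex polytope where (A$_2$) fails and $p\ge2$, our results place the exponent only between $(4+2s)/3$ and $(3+s)/2$. For the indicator function of an interval, Example 1 gives $n(\omega)=O(\eps^{-1/2})$, and we do not know whether $n(\omega)$ is bounded.

\end{document}
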